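\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{A short proof of the classical limit of the optimal control
problem for a quantum particle with spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Morandi's theorem on the optimal control of a
particle with Zeeman and Rashba interactions. For coherent initial states of
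finite variance, positive cost weights and the natural endpoint conditions on
the control, solutions of the quantum optimality system converge, along a
subsequence, to a solution of the classical one. The proof uses Gr\"onwall's
lemma and the canonical commutation relations. As in the original statement,
the potential is smooth and bounded with all its derivatives, the Rashba field
is $W^{2,\infty}$ and the magnetic field is $W^{1,\infty}$. Where the latter is
not $C^1$, its derivative is understood in the sense of Clarke. Vanishing cost
weights are covered under a compactness condition on the controls, and examples
show that this condition cannot be omitted.
\end{abstract}

\section{Introduction}

Many tasks in quantum technology require driving a particle to a prescribed
state at a small energy cost \cite{Koch}. In a material with Rashba coupling, an
electric field acts on the spin through the orbital motion \cite{Manchon}, so
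one signal can control both. Optimal Control (OC) problems of this kind can be
posed in the Wigner formalism \cite{MRBB}. Their optimality conditions couple
the Wigner function $f$, an adjoint function $h$ and the control $u$.

We consider the limit $\hbar\to0$ of these conditions for coherent initial
states. The main theorem of Morandi \cite[Th.~4.1]{M} identifies it with the
optimality system of one classical particle carrying a precessing spin. The
argument in \cite{M}, the only one known to us, is based on Wigner measures
\cite{LP}. It derives weighted Sobolev estimates for the Wigner equation,
truncates the final value of $h$, takes the limits of $f$ and $h$ separately,
and differentiates the limit of $h$ along characteristics. The two limits must
then be combined in the control equation. This is delicate, because $f$ tends
to a Dirac mass while $\nabla h$ is estimated only in $L^2$.

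In our proof the limit of $h$ is never taken. The adjoint function enters the
control equation only through the expectation of a commutator divided by
$\hbar$. This number is computed from the fluctuations of position and momentum
around the classical path, which have size $\sqrt\hbar$ and obey the linearized
classical equations. The Sobolev estimates, the truncation and both limiting
Liouville equations are then unnecessary. Our estimates are uniform in the
control, so its dependence on $\hbar$ causes no difficulty.

The ingredients have a long history. That fluctuations follow the linearized
flow is a theorem of Hepp \cite{Hepp}. Driver and Tong \cite{DT} extended it to
unbounded observables, for polynomial Hamiltonians in one degree of freedom and
Schwartz profiles. Bolte and Glaser \cite{BG} proved that a Gaussian packet
carries a classically precessing spin when the symbols are smooth. Gr\"onwall
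estimates on second moments underlie the approach of Golse, Mouhot and Paul to
the classical limit \cite{GMP,GP}, and the reading of a commutator as a linear
response is Kubo's \cite{Kubo}. We prove directly the versions that we need. Our
contribution is their use in the control equation (Lemma \ref{L_adj}), with only
second moments and a Lipschitz magnetic field.

We keep the hypotheses of \cite{M} on the fields and on the initial state. Two
points of the statement need care. First, the classical adjoint system contains
the derivative of the magnetic field along a curve, which need not exist for a
Lipschitz field. We use Clarke's Jacobian, which is the usual one for a $C^1$
field. Second, the cost weights are positive in \cite[Sec.~3]{M} but only
nonnegative in \cite[Th.~4.1]{M}, and the endpoint conditions on $u$ are not
written. With positive weights and the natural endpoint conditions, we prove the
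theorem with no further hypothesis. In the other cases the literal statement is
false (Appendix \ref{A_ex}), and we prove it under a compactness condition on
the controls.

\section{Quantum dynamics and Heisenberg equations}

Let $z=(x,p)\in\R^6$, let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli
matrices and $\sigma_0$ the identity. For $0<\hbar\le1$ and a control
$u\in L^1(0,T;\R^\ell)$, the Hamiltonian symbol is
\begin{equation*}
\cH=\frac{|p|^2}{2m}+U(x,u(t))+\hbar\,b(t,z)\cdot\sigma,\qquad
b(t,z)=p\wedge K(x,t)-B(x,t).
\end{equation*}
We write $E=-\nabla_xU$ and adopt the assumption of \cite{M}:
\begin{itemize}
\item[AS:] $B\in C([0,T],W^{1,\infty}(\R^3))^3$,
$K\in C([0,T],W^{2,\infty}(\R^3))^3$, and $U\in C^\infty(\R^3\times\R^\ell)$ is
bounded together with all its derivatives.
\end{itemize}
Let $L^2=L^2(\R^3,\C^2)$, with scalar product antilinear in the first entry, and
put
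\[
\hat z=(\hat x,\hat p)=(x,-i\hbar\nabla),\qquad
\Sigma=\{v\in L^2:\ xv,\ \nabla v\in L^2\}.
\]
We denote the Weyl quantization by $\Op$ and set $H(t)=\Op(\cH)$. For a symbol
affine in $p$,
\begin{equation}\label{affine}
a=a_0(x)+\sum_{j=1}^3a_j(x)p_j,\qquad
\Op(a)=a_0+\sum_{j=1}^3\Big(a_j\hat p_j-\frac{i\hbar}{2}\partial_ja_j\Big).
\end{equation}
For $\zeta=(\xi,\pi)\in\R^6$ let $\omega(\zeta,z)=\xi\cdot p-\pi\cdot x$. The
Leibniz rule gives the commutation relation
\begin{equation}\label{ccr}
\frac i\hbar\big[\omega(\zeta,\hat z),\Op(a)\big]=\Op(\zeta\cdot\nabla_za)
\end{equation}
on Schwartz functions, for $a=z_j$, $b_j$ or $\cH$. By density it holds between
quadratic forms on $\Sigma$ when $a$ is a combination of $1$, $z_j$ and $b_j$
with constant matrix coefficients. From Eq.~\eqref{ccr} and the Pauli algebra,
\begin{equation}\label{comm}
\frac i\hbar[H,\hat z]=\Big(\frac{\hat p}{m},E(\hat x,u)\Big)+\hbar R,\qquad
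\frac i\hbar[H,\sigma]=2\Op(b)\wedge\sigma ,
\end{equation}
where $R=\Op\big(\nabla_p(b\cdot\sigma),-\nabla_x(b\cdot\sigma)\big)$ satisfies
$\|Rv\|\le C(\|v\|+\|\hat pv\|)$.

The Wigner matrix $f=\cW^\hbar[\psi]$ is defined by
$\tr\int af\dd z=\langle\psi,\Op(a)\psi\rangle$. As in \cite{M}, $f\in H^1_p$
means that $f$, $pf$ and $\nabla_zf$ are square integrable. The following
standard facts concern a fixed value of $\hbar$ and are proved in Appendix
\ref{A_wp}.

\begin{lemma}\label{L_wp}
Assume AS.
\begin{itemize}
\item[(i)] For $\psi_0\in\Sigma$, the problem $i\hbar\dot\psi=H(t)\psi$,
$\psi(0)=\psi_0$, has a unique solution $\psi(t)=\cU(t)\psi_0$ in
$L^\infty(0,T;\Sigma)$. The operator $\cU(t)$ is an isomorphism of $\Sigma$ and
extends to a unitary operator on $L^2$.
\item[(ii)] If $A$ is a component of $\hat z$ or $\sigma$, and $\psi_0\in\Sigma$,
then $\ddt\,\cU^*A\,\cU\psi_0=\cU^*\frac i\hbar[H,A]\,\cU\psi_0$ holds in $L^2$,
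in integral form.
\item[(iii)] If $\psi\in L^2$ and $\cW^\hbar[\psi]\in H^1_p$, then
$\psi\in\Sigma$.
\end{itemize}
\end{lemma}

\section{Optimal control of the quantum particle}

Fix $(\bar x,\bar p)\in\R^6$. The coherent state with profile $v\in L^2$ is
\[
v^\hbar(x)=\hbar^{-3/4}\,v\Big(\frac{x-\bar x}{\sqrt\hbar}\Big)\,
e^{i\bar p\cdot x/\hbar}.
\]
The particle starts from $\vf^\hbar$, where $\vf=\vf_o\otimes\chi$ with
$\vf_o\in L^2(\R^3)$ and $\chi\in\C^2$ of norm one. Its mean spin is
$\bar d=\langle\chi,\sigma\chi\rangle$. Given targets $x_T,p_T,d_T\in\R^3$ and
weights $\nu_x,\nu_p,\nu_d,\gamma,\gamma'\ge0$, put
\[
f_T=q\,\sigma_0-\nu_d\,d_T\cdot\sigma,\qquad
q(z)=\frac{\nu_x}2|x-x_T|^2+\frac{\nu_p}2|p-p_T|^2 .
\]
The OC problem is to minimize $\Phi+k$, where
\[
\Phi=\tr\int f_T\,f(T)\dd z,\qquad
k=\frac12\int_0^T\big(\gamma|u|^2+\gamma'|\dot u|^2\big)\dd t .
\]
The formulas of \cite{M} have $p_T=0$ and use $\frac12\tr$ in place of $\tr$,
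both in $\Phi$ and in the Pauli components of $f$. We normalize the total mass
to one; another choice multiplies $\nu_x,\nu_p,\nu_d$ by a common constant.

With $\#$ denoting the Moyal product, the optimality system is
\begin{equation}\label{QOS}
\left\{
\begin{aligned}
&i\hbar\,\partial_tf=[\cH,f]_\#, && f(0)=\cW^\hbar[\vf^\hbar],\\
&i\hbar\,\partial_th=[\cH,h]_\#, && h(T)=f_T,\\
&\gamma'\ddot u_i-\gamma u_i=G_i, &&
G_i=-\tr\int\frac1{i\hbar}[\partial_{u_i}U,h]_\#\,f\dd z .
\end{aligned}\right.
\end{equation}
The first two lines are von Neumann equations written for symbols, and their
solutions are understood to be those given by the propagator:
\[
f(t)=\cW^\hbar[\psi(t)],\quad \psi(t)=\cU(t)\vf^\hbar,\quad
\Op(h(t))=\cU(t)\,\cU(T)^*\Op(f_T)\,\cU(T)\,\cU(t)^* .
\]
The last expression is a bounded quadratic form on $\Sigma$. For $\vf\in\Sigma$,
the right side of the control equation is therefore well defined without
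truncating $f_T$:
\begin{equation}\label{G}
G_i(t)=\frac i\hbar\big\langle\psi,[\partial_{u_i}U,\Op(h)]\psi\big\rangle
=\frac2\hbar\im\big\langle\Op(h)\psi,(\partial_{u_i}U)\psi\big\rangle .
\end{equation}
The control equation holds in $\mathcal D'(0,T)$. Since the endpoint values of
$u$ are free, for $\gamma'>0$ stationarity also gives the natural conditions
\begin{equation}\label{neu}
\dot u(0)=\dot u(T)=0 .
\end{equation}

\subsection{OC problem for the classical particle}

The classical state $z(t)=(x(t),p(t))$, $d(t)$ solves
\begin{equation}\label{state}
\dot x=\frac pm,\qquad \dot p=E(x,u),\qquad \dot d=2\,b(t,z)\wedge d,\qquad
(x,p,d)(0)=(\bar x,\bar p,\bar d),
\end{equation}
and one minimizes $q(z(T))-\nu_d\,d_T\cdot d(T)+k$. The adjoint equations are
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\dot x^h&=-p^h/m+2K\wedge\eta^h, & x^h(T)&=\nu_p(p_T-p(T)),\\
\dot p^h_j&=-\partial_{x_j}E\cdot x^h
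+2\big(p\wedge\partial_{x_j}K-J_j\big)\cdot\eta^h,\quad
& p^h(T)&=\nu_x(x_T-x(T)),\\
\dot\eta^h&=2\,b\wedge\eta^h, & \eta^h(T)&=\nu_d\,d_T\wedge d(T),
\end{aligned}\right.
\end{equation}
with the fields evaluated on the trajectory. The control equation is
\begin{equation}\label{ctrl}
\gamma'\ddot u_i-\gamma u_i=-x^h\cdot\partial_{u_i}E(x,u).
\end{equation}
The matrix $J(t)$, with columns $J_j$, is the Jacobian of $B(\cdot,t)$ at $x(t)$.
To cover all the fields allowed by AS, we require $J$ to be measurable and
\begin{equation}\label{clarke}
J(t)\in\bigcap_{\rho>0}\mathcal C_\rho(t)\quad\text{for a.e. }t,\qquad
\mathcal C_\rho(t)=\overline{\operatorname{conv}}\,
\{\partial_xB(y,t):\ |y-x(t)|<\rho\},
\end{equation}
where $y$ runs over points of differentiability. The intersection is Clarke's
generalized Jacobian \cite[Sec.~2.6]{Clarke}. If $B(\cdot,t)$ is $C^1$ near
$x(t)$, Eq.~\eqref{clarke} says that $J(t)=\partial_xB(x(t),t)$, and
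Eqs.~\eqref{state}--\eqref{ctrl} are the classical optimality system of \cite{M}.

\section{Classical limit of the optimality system}

\begin{theorem}\label{T_main}
Assume AS. Let $(f^\hbar,h^\hbar,u^\hbar)$ solve Eq.~\eqref{QOS} for a sequence
$\hbar\to0$, with $\vf=\vf_o\otimes\chi$ of norm one and
$\cW^\hbar[\vf^\hbar]\in H^1_p$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\gamma,\gamma'>0$, and the controls satisfy Eq.~\eqref{neu};
\item[(b)] $\gamma\ge0$, $\gamma'>0$, and the controls are bounded in
$\mathcal D'(0,T)$;
\item[(c)] $\gamma\ge0$, $\gamma'=0$, and the controls are relatively compact in
$L^1(0,T)$.
\end{itemize}
Then there is a solution $(u^0,x,p,d,x^h,p^h,\eta^h,J)$ of the classical
optimality system \eqref{state}--\eqref{clarke} such that, along a subsequence,
$u^\hbar\to u^0$ in $L^1$ and
\[
\tr f^\hbar(t)\to\delta_{(x(t),p(t))},\qquad
\tr\big(\sigma f^\hbar(t)\big)\to d(t)\,\delta_{(x(t),p(t))}
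\]
in $\mathcal S'(\R^6)$, uniformly in $t\in[0,T]$. In cases (a) and (b) the
controls converge in $C^1[0,T]$, so that endpoint conditions pass to the limit.
\end{theorem}

Case (a) is the problem posed in \cite[Sec.~3]{M}. The boundedness in (b) is
necessary for any sequence that converges in distributions.

The proof has three steps. In step $I$ we estimate the fluctuations around the
classical path. In step $II$ we use them to compute $G$. In step $III$ we pass
to the limit in ordinary differential equations.

In the first two steps $u$ is an arbitrary control, and $(z(t),d(t))$ solves
Eq.~\eqref{state} with this same control. Since $E$ is bounded, $z(t)$ is
bounded independently of $u$. \emph{All constants and all symbols $O(\cdot)$ and
$o(1)$, as $\hbar\to0$, are uniform in $u$ and in the time variables.} For
vectors they refer to the $L^2$ norm.

\subsection*{$I$: Fluctuations around the classical trajectory}

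Put $\ve=\sqrt\hbar$. The map $\mathcal V(t)v=\cU(t)v^\hbar$ is unitary and maps
$\Sigma$ onto $\Sigma$. By Lemma \ref{L_wp}(iii), $\vf\in\Sigma$. For an
observable $A$ we write
\[
A[t]=\mathcal V(t)^*A\,\mathcal V(t),\qquad
\langle A\rangle_t=\langle\vf,A[t]\vf\rangle=\langle\psi(t),A\psi(t)\rangle ,
\]
and we define
\[
X(t)=\hat x[t],\qquad Y(t)=(Y^x(t),Y^p(t))=\frac{\hat z[t]-z(t)}{\ve}.
\]
The operator $Y(0)=(x,-i\nabla)$ depends neither on $\hbar$ nor on $u$. If $a$
is affine in $p$, with scalar or matrix coefficients bounded in $W^{1,\infty}$,
then writing $\hat p=p(t)+(\hat p-p(t))$ in Eq.~\eqref{affine} gives
\begin{equation}\label{freeze}
\big\|\Op(a)[t]v-a(z(t))[t]v\big\|\le C\ve\big(\|Y(t)v\|+\|v\|\big),
\qquad v\in\Sigma .
\end{equation}
Let $S(t)$ be the fundamental matrix, with $S(0)=1$, of the linearized system
\begin{equation}\label{lin}
\dot\xi=\pi/m,\qquad \dot\pi=\partial_xE(x(t),u(t))\,\xi .
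\end{equation}
Both $S$ and $S^{-1}$ are uniformly bounded. Since $\partial_xE$ is symmetric,
$S(t)$ preserves $\omega$.

\begin{lemma}\label{L_fl}
For $v\in\Sigma$, $s\le t$, and uniformly for $g$ in a bounded subset of
$W^{1,\infty}(\R^3)$,
\begin{gather}
\|Y(t)v\|\le C\big(\|Y(s)v\|+\|v\|\big),\label{F1}\\
Y(t)\vf=S(t)Y(0)\vf+o(1),\label{F2}\\
\big(g(X(t))-g(x(t))\big)Y(t)\vf=o(1).\label{F3}
\end{gather}
\end{lemma}

\begin{proof}
Subtract Eq.~\eqref{state} from the Heisenberg equation for $\hat z$. By
Eq.~\eqref{comm},
\[
\ddt Y(t)v=M(t,X(t))\,Y(t)v+\ve R[t]v,
\]
where
\[
M(t,y)=\begin{pmatrix}0&1/m\\[2pt]
\int_0^1\partial_xE\big(x(t)+\theta(y-x(t)),u(t)\big)\dd\theta&0\end{pmatrix}.
\]
The matrix $M(t,\cdot)$ is bounded in $W^{1,\infty}$, and
$\|R[t]v\|\le C(\|Y(t)v\|+\|v\|)$. Gr\"onwall's lemma gives Eq.~\eqref{F1}.

By Eq.~\eqref{F1} with $s=0$, we have $(g(X(t))-g(x(t)))v=O(\ve)$ for each fixed
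$v\in\Sigma$. These operators are uniformly bounded, so by density the same
expression is $o(1)$ for each fixed $v\in L^2$. In particular,
\begin{equation}\label{F4}
\big(g(X(t))-g(x(t))\big)Y(0)\vf=o(1).
\end{equation}
Since $\dot S=M(t,x(t))S$, the difference $r=Y(t)\vf-S(t)Y(0)\vf$ satisfies
$r(0)=0$ and
\[
\dot r=M(t,X(t))\,r+\big(M(t,X(t))-M(t,x(t))\big)S(t)Y(0)\vf+O(\ve).
\]
The middle term is $o(1)$ by Eq.~\eqref{F4}, so Gr\"onwall's lemma gives
Eq.~\eqref{F2}. Equations \eqref{F2} and \eqref{F4} imply Eq.~\eqref{F3}.
\end{proof}

We turn to the spin. Let $n(t)$ be a solution of $\dot n=2\,b(t,z(t))\wedge n$ of
fixed length. The Heisenberg equation for $\sigma$ gives
\begin{equation}\label{spin}
\ddt\,n(t)\cdot\sigma[t]\vf=-2\Op(a^n)[t]\vf,\qquad
a^n(t,z)=\big(b(t,z)-b(t,z(t))\big)\cdot\big(n(t)\wedge\sigma\big).
\end{equation}
As $a^n$ vanishes at $z(t)$, Eqs.~\eqref{freeze} and \eqref{F1} show that
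$\Op(a^n)[t]\vf=O(\ve)$.

\begin{lemma}\label{L_spin}
Put $d_0=1$. For $j=0,\dots,3$, for every bounded operator $A$ commuting with the
Pauli matrices, and for every $\kappa\in\R^6$,
\begin{gather}
\langle A\sigma_j\rangle_t=d_j(t)\langle A\rangle_t+O(\ve\|A\|),\label{fact}\\
\tr\int e^{i\kappa\cdot z}\sigma_jf(t)\dd z
=d_j(t)\,e^{i\kappa\cdot z(t)}+O\big(\ve(1+|\kappa|)\big).\label{wig}
\end{gather}
\end{lemma}

\begin{proof}
Take $n=d$ in Eq.~\eqref{spin}. Since $(\bar d\cdot\sigma)\chi=\chi$, we obtain
$(d(t)\cdot\sigma)\psi(t)=\psi(t)+O(\ve)$. For $j\geq1$, Eq.~\eqref{fact} follows
by taking the expectation of
$2d_jA=(d\cdot\sigma)A\sigma_j+A\sigma_j(d\cdot\sigma)$. For $j=0$ it is trivial.

The Fourier transform on the left of Eq.~\eqref{wig} equals
$\langle e^{i\kappa\cdot\hat z}\sigma_j\rangle_t$. Apply Eq.~\eqref{fact} and the
bound $\|(e^{i\ve\kappa\cdot Y(t)}-1)\vf\|\le\ve\|\kappa\cdot Y(t)\vf\|\le
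C\ve|\kappa|$.
\end{proof}

\subsection*{$II$: The adjoint term}

\begin{lemma}\label{L_adj}
Let $(x^h,p^h,\eta^h)$ solve the linear system \eqref{adj} with $J$ replaced by
$J^\hbar(t)=\langle\partial_xB(\cdot,t)\rangle_t$. Then
\[
G_i(s)=-x^h(s)\cdot\partial_{u_i}E(x(s),u(s))+o(1).
\]
\end{lemma}

\begin{proof}
Fix $i$ and $s$, and put $V=\partial_{u_i}U(\cdot,u(s))$. Define
\[
w=\frac{V(X(s))-V(x(s))}{\ve}\,\vf\in\Sigma,\qquad
D(A)=\frac2\ve\im\langle A\vf,w\rangle ,
\]
where $A$ is a symmetric form on $\Sigma$. Then $w=O(1)$, and Eq.~\eqref{G} reads
\[
G_i(s)=D\big(\Op(q)[T]\big)-D\big(\nu_d\,d_T\cdot\sigma[T]\big).
\]
Moreover $D(1)=D(\sigma_j[s])=0$, because these operators commute with $V(X(s))$.

\emph{The vector $w$.} Let $\zeta(t)=(\xi(t),\pi(t))$ solve Eq.~\eqref{lin} with
\[
\zeta(s)=\big(0,-\nabla V(x(s))\big)=\big(0,\partial_{u_i}E(x(s),u(s))\big).
\]
We have $w=g(X(s))\cdot Y^x(s)\vf$, where
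$g(y)=\int_0^1\nabla V(x(s)+\theta(y-x(s)))\dd\theta$. Hence
$w=\omega(\zeta(s),Y(s))\vf+o(1)$ by Eq.~\eqref{F3}. By Eq.~\eqref{F2} and the
invariance of $\omega$, the vector $\omega(\zeta(t),Y(t))\vf$ is independent of
$t$ up to $o(1)$. Therefore
\[
w=\omega(\zeta(t),Y(t))\vf+o(1)\qquad\text{for every }t .
\]
This turns commutators at two different times into commutators at equal times.
Indeed, let $a=z_j-z_j(t)$ or $a=a^n(t,\cdot)$. Then $\Op(a)[t]\vf=O(\ve)$, which
compensates the factor $1/\ve$ in $D$, and Eq.~\eqref{ccr} gives
\begin{equation}\label{key}
D\big(\Op(a)[t]\big)
=\frac i\hbar\big\langle[\omega(\zeta(t),\hat z),\Op(a)]\big\rangle_t+o(1)
=\big\langle\Op(\zeta(t)\cdot\nabla_za)\big\rangle_t+o(1).
\end{equation}

\emph{The orbital target.} We have the exact expansion
\[
\Op(q)[T]=q(z(T))+\nabla q(z(T))\cdot\big(\hat z[T]-z(T)\big)
+\frac{\ve^2}2\big(\nu_x|Y^x(T)|^2+\nu_p|Y^p(T)|^2\big).
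\]
The last term contributes at most $C\ve\|Y(T)\vf\|\,\|Y(T)w\|$ to $|D|$. By
Eq.~\eqref{F1} this is at most $C\ve(\|Y(s)w\|+\|w\|)$. It tends to zero, since
the Leibniz rule and Eq.~\eqref{F3} give
\[
\ve Y(s)w=\big(V(X(s))-V(x(s))\big)Y(s)\vf-i\ve\big(0,\nabla V(X(s))\big)\vf=o(1).
\]
Applying Eq.~\eqref{key} to the linear term, we find
\begin{equation}\label{orb}
D\big(\Op(q)[T]\big)=\nabla q(z(T))\cdot\zeta(T)+o(1).
\end{equation}

\emph{The spin target.} Choose $n$ with $n(T)=\nu_dd_T$. The precession is a
rotation, so $n\wedge d=\eta^h$. Integrate Eq.~\eqref{spin} over $[s,T]$, and use
$D(\sigma_j[s])=0$ and Eq.~\eqref{key}:
\[
-D\big(\nu_d\,d_T\cdot\sigma[T]\big)
=2\int_s^T\big\langle\Op(\zeta\cdot\nabla_zb)\cdot(n\wedge\sigma)\big\rangle_t\dd t
+o(1).
\]
Here $\zeta\cdot\nabla_zb=\zeta\cdot\nabla_z(p\wedge K)-(\partial_xB)\xi$. The
first part has coefficients in $W^{1,\infty}$, and Eq.~\eqref{freeze} replaces it
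by its value at $z(t)$. The second part is a bounded operator. We can thus apply
Eq.~\eqref{fact} to both, and obtain
\begin{equation}\label{sp}
-D\big(\nu_d\,d_T\cdot\sigma[T]\big)
=\int_s^T2\Big(\pi\wedge K+\sum_{j=1}^3\xi_j\big(p\wedge\partial_{x_j}K-J^\hbar_j\big)
\Big)\cdot\eta^h\dd t+o(1).
\end{equation}

By Eqs.~\eqref{adj} and \eqref{lin}, the integrand is the derivative of
$\Lambda=p^h\cdot\xi+x^h\cdot\pi$, and $\Lambda(T)=-\nabla q(z(T))\cdot\zeta(T)$.
Adding Eqs.~\eqref{orb} and \eqref{sp} gives $G_i(s)=-\Lambda(s)+o(1)$, which is
the claim.
\end{proof}

\subsection*{$III$: Convergence of the controls}

\begin{proof}[Proof of Th.~\ref{T_main}]
Apply the previous steps with $u=u^\hbar$. The matrices $J^\hbar$ are uniformly
bounded, so the solutions of Eqs.~\eqref{state} and \eqref{adj} are uniformly
bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to
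some $(x,p,d,x^h,p^h,\eta^h)$, and $J^\hbar\rightharpoonup J$ in $L^2(0,T)$. By
Lemma \ref{L_adj}, $|G|\le C$ for small $\hbar$.

In case (a), multiplying the control equation by $u^\hbar$ and integrating gives
$\gamma\|u^\hbar\|_{L^2}^2\le C\|u^\hbar\|_{L^2}$, so (b) holds. In case (b), the
solution of $\gamma'\ddot v-\gamma v=G$ with $v(0)=\dot v(0)=0$ is bounded in
$W^{2,\infty}$. The difference $u^\hbar-v$ is bounded in $\mathcal D'$ and lies in
the finite dimensional space of solutions of the homogeneous equation. Hence
$u^\hbar$ is bounded in $W^{2,\infty}$ and relatively compact in $C^1$. In all
three cases we may therefore assume that $u^\hbar\to u^0$ in $L^1$ and almost
everywhere.

We now pass to the limit in the integral forms of Eqs.~\eqref{state} and
\eqref{adj}. Every coefficient converges boundedly almost everywhere, except
$J^\hbar$, which converges weakly and multiplies the uniformly convergent factor
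$\eta^h$. Lemma \ref{L_adj} gives Eq.~\eqref{ctrl} in $\mathcal D'$. Integrating
Eq.~\eqref{wig} against a Schwartz function of $\kappa$ gives the convergence of
$f^\hbar$.

It remains to check Eq.~\eqref{clarke}. By Eq.~\eqref{F1} and Chebyshev's
inequality, the mass of $|\psi(t)|^2$ outside the ball of radius $\rho$ around
the limit point $x(t)$ tends to zero. Hence
$\operatorname{dist}(J^\hbar(t),\mathcal C_\rho(t))\to0$ for all $t$ and $\rho$.
By Mazur's lemma, suitable convex combinations of the tails of the sequence
$J^\hbar$ converge to $J$ almost everywhere. Since $\mathcal C_\rho(t)$ is closed
and convex, Eq.~\eqref{clarke} follows.
\end{proof}

\section{Conclusions}

Under AS and for coherent states of finite variance, the right side of the
quantum control equation is approximated by a classical adjoint variable,
uniformly over all controls. The reason is Eq.~\eqref{key}: to leading order, a
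variation of the potential at one time acts at later times as a translation in
phase space. The classical limit of the optimality system is thus reduced to the
compactness of the controls, which is automatic for positive cost weights and
natural endpoint conditions.

\appendix
\section{Proof of Lemma \ref{L_wp}}\label{A_wp}

Fix $\hbar$. Let $N=1+\sum_j\hat z_j^2$, so that
$\|v\|_\Sigma^2=\langle v,Nv\rangle$ is a norm on $\Sigma$. The operators
$H(t):\Sigma\to\Sigma'$ are symmetric and uniformly bounded. Let $\Pi_n$ be the
spectral projection of $N$ on $[0,n]$; its range is spanned by finitely many
Hermite functions. Solve $i\hbar\dot\psi_n=\Pi_nH\psi_n$ with datum $\Pi_n\psi_0$
at any given initial time. Since $\Pi_n$ commutes with $N$, Eq.~\eqref{comm} gives
\[
\Big|\ddt\|\psi_n\|_\Sigma^2\Big|
=\frac2\hbar\Big|\sum_j\im\langle\hat z_j\psi_n,[\hat z_j,H]\psi_n\rangle\Big|
\le C\|\psi_n\|^2_\Sigma .
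\]
A weak-$*$ limit point in $L^\infty(0,T;\Sigma)$ solves the Schr\"odinger problem
and has norm at most $C\|\psi_0\|_\Sigma$.

Functions in $L^2(0,T;\Sigma)$ with derivative in $L^2(0,T;\Sigma')$ are
continuous in $L^2$, and their scalar products obey the Leibniz rule
\cite[Ch.~III, Lemma 1.2]{Temam}. Thus, if $\phi,\psi$ are two solutions and
$A,A^*$ are bounded on both $L^2$ and $\Sigma$,
\begin{equation}\label{ehr}
\langle\phi,A\psi\rangle\Big|_0^t
=\frac i\hbar\int_0^t\langle\phi,[H,A]\psi\rangle\dd\tau .
\end{equation}
The choice $A=1$ gives conservation of the norm and uniqueness. As the initial
time was arbitrary, (i) follows.

The choice $A=\sigma_j$ gives (ii) for the spin, because $\phi(0)$ ranges over a
dense set. Next take $A=\exp(-i\theta\,\omega(\zeta,\hat z)/\hbar)$, the
translation by $\theta\zeta$ in phase space. Then
$[H,A]=A\Op(\cH(\cdot+\theta\zeta)-\cH)$. The last factor, divided by $\theta$, is
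a first order operator whose coefficients converge boundedly almost everywhere to
those of $\Op(\zeta\cdot\nabla_z\cH)$. By dominated convergence we may
differentiate Eq.~\eqref{ehr} at $\theta=0$. In view of Eq.~\eqref{ccr}, the
result is Eq.~\eqref{ehr} for $A=\omega(\zeta,\hat z)$. This proves (ii).

For (iii), let $\psi\ne0$ and $\varrho=|\psi\rangle\langle\psi|$. By Plancherel's
theorem, $\nabla_z\cW^\hbar[\psi]\in L^2$ means that the kernels
$(x-y)\varrho(x,y)$ and $(\nabla_x+\nabla_y)\varrho(x,y)$ are square integrable.
Hence each $[\hat z_j,\varrho]$ is bounded. For a Schwartz function $g$ with
$\langle\psi,g\rangle=1$ we obtain
$\hat z_j\psi=[\hat z_j,\varrho]g+\langle\psi,\hat z_jg\rangle\psi\in L^2$.
\qed

\section{Examples with non-compact controls}\label{A_ex}

The following examples are not used in the proof. They show that the conditions
on the controls in Th.~\ref{T_main} cannot be omitted.

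Let $U=0$ and $\ell=1$, so that $G=0$. If $\gamma=0$, the constants
$u^\hbar=1/\hbar$ satisfy the control equation and Eq.~\eqref{neu}. If
$\gamma,\gamma'>0$ and no endpoint condition is imposed, then
$u^\hbar=\hbar^{-1}\exp(t\sqrt{\gamma/\gamma'})$ is a solution. Neither sequence
has a subsequence converging in distributions.

If $\gamma>0$ and $\gamma'=0$, the controls are bounded but may oscillate. Take
$\gamma=m=1$, $\ell=2$, $K=B=0$, $\bar x=0$, $\bar p=e_1$ and
$f_T=|p|^2\sigma_0$. Let $U=\alpha(u)W(x)$, with $\alpha$ and $W$ smooth and
compactly supported, and
\[
\alpha(u)=\tfrac12u_1(|u|^2-1)\ \text{ for }|u|\le2,\qquad
W(x)=x_1\ \text{ for }|x|\le T+1 .
\]
For any control with values in the unit circle, the motion is free, $h=f_T$ and
$\nabla\alpha(u)=u_1u$. Hence $G=-g^\hbar(t)\,u_1u$, where
$g^\hbar(t)=2\langle\Op(p\cdot\nabla W)\rangle_t$ does not depend on the choice of
such a control. By Eq.~\eqref{freeze}, $g^\hbar\to2$ uniformly. For small $\hbar$,
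the control equation $-u=G$ is therefore solved by
\[
u_1^\hbar=1/g^\hbar,\qquad
u_2^\hbar=(-1)^{\lfloor t/\hbar\rfloor}\sqrt{1-(u_1^\hbar)^2}.
\]
These controls converge in distributions to $u^0=(\frac12,0)$, while $f^\hbar$
concentrates on the free trajectory $(te_1,e_1)$. This trajectory does not solve
Eq.~\eqref{state} with the control $u^0$, because
$E(te_1,u^0)=\frac3{16}e_1\neq0$.

\end{document}
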